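# CRAMER'S RULE AND THE EIGENVALUE BOUND FOR THE MAX-CUT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Consider a graph $G=(V,E)$ on $n$ vertices whose edges carry real weights $c_{ij}$ of either sign. A set $S\subset V$ determines the cut $\delta(S)$, formed by the edges with exactly one end in $S$, and $c(\delta(S))$ denotes the total weight of these edges. The *max-cut problem* asks for the largest such weight, $MC(G)$.

The problem is NP-hard [Ka], so computable upper bounds are of interest. Mohar and Poljak [MP] proved that

$$MC(G)\le \lambda_\infty\frac n4, \tag{1}$$

where $\lambda_\infty$ is the largest eigenvalue of the Laplacian matrix $Q$ of $G$. Their bound was refined in [DP], and versions for cuts into more than two parts appear in [DS] and [N].

The proof in [MP] rests on *Rayleigh's inequality*: a real symmetric matrix $A$ with largest eigenvalue $\alpha$ satisfies

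$$u^TAu\le \alpha\,u^Tu\quad\text{for all real vectors } u. \tag{2}$$

So does the simplest proof known to us. It takes $u_i=1$ on $S$ and $u_i=-1$ elsewhere, so that $u^Tu=n$ and $u^TQu=4c(\delta(S))$ (cf. [DP]). All the work is then left to (2), which is obtained by diagonalizing the matrix or by optimizing over the unit sphere ([W], [Ge]).

Here we derive (1) directly from the definition of an eigenvalue. We use only Cramer's rule and the fact that a function of one variable with nonnegative derivative is nondecreasing. The simplification claimed is in what the proof requires. It is not a saving in length: if (2) is granted, the two-line argument above is shorter, and we do not improve on it.

Our test vector is that of [MP], up to scale. We also use the classical monotonicity of $b^T(Q-tI)^{-1}b$ between its poles, familiar from secular equations (see e.g. [Go]). We have not seen it applied as below, but so short an argument may well have been noticed before.

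Section 2 contains the proof, for arbitrary real weights and including the sharper forms of (1) given in [MP]. In Section 3 we show that (1) in turn implies (2), so that to quote (2) is to quote the whole difficulty. We then compare the proofs with this step included.

## 2. THE UPPER BOUND

Let $V=\{1,\dots,n\}$, and put $c_{ij}=0$ when $i=j$ or $ij\notin E$. The *Laplacian matrix* $Q=Q(G)$ has the entries

$$q_{ii}=\sum_{j=1}^n c_{ij},\qquad q_{ij}=-c_{ij}\quad (i\ne j).$$

It is symmetric, and $Qe=0$ for the all-ones vector $e$. Thus $0$ is a root of $\det(Q-tI)$, and the largest real root $\lambda_\infty$ of this polynomial exists and is nonnegative. Nothing else about the spectrum will be used, not even that it is real.

**Lemma 2.1.** *For arbitrary real weights and every set $S$ of $s$ vertices,*

$$c(\delta(S))\le\lambda_\infty\frac{s(n-s)}{n}. \tag{3}$$

Proof. Both sides vanish if $s=0$ or $s=n$, so let $0<s<n$. Let $z$ be the $0$–$1$ incidence vector of $S$, and put $x=z-\frac sn e$. Then $x^Tx=s(n-s)/n>0$. Since the rows and columns of $Q$ sum to zero,

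$$x^TQx=z^TQz=-\sum_{i\in S}\sum_{j\notin S}q_{ij}=c(\delta(S)).$$

Hence (3) says that the number $r:=x^TQx/x^Tx$ is at most $\lambda_\infty$.

Suppose that $r>\lambda_\infty$, and put $b:=(Q-rI)x$. For every $t\ge r$ the system

$$(Q-tI)\,y=b \tag{4}$$

has a unique solution $y=y(t)$, and $y(r)=x$. By Cramer's rule, each coordinate of $y$ is a polynomial in $t$ of degree less than $n$ divided by $\det(Q-tI)$, which has degree $n$. So $y$ is differentiable and tends to $0$ as $t\to\infty$.

Differentiating (4) gives $(Q-tI)y'=y$. By (4) and the symmetry of $Q$, the function $f(t):=b^Ty(t)$ therefore satisfies

$$f'=b^Ty'=y^T(Q-tI)\,y'=y^Ty\ge0 .$$

Now $f(r)=b^Tx=0$ by the choice of $r$, and $f(t)\to0$ as $t\to\infty$. Being nondecreasing, $f$ must vanish on all of $[r,\infty)$. This contradicts $f'(r)=x^Tx>0$. ∎

As $\lambda_\infty\ge0$ and $s(n-s)\le\lceil n/2\rceil\lfloor n/2\rfloor\le n^2/4$, we obtain the theorem of Mohar and Poljak together with its refinement for odd $n$.

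**Theorem 2.2.** *Every graph $G$ of order $n$ with real edge weights satisfies*

$$MC(G)\le\frac{\lambda_\infty}{n}\left\lceil\frac n2\right\rceil\left\lfloor\frac n2\right\rfloor\le\lambda_\infty\frac n4 .\qquad ∎$$

## 3. THE MAX-CUT AND RAYLEIGH'S INEQUALITY

This section is not needed for the proof. It shows that the weighted bound (1) is no easier than (2), even when the weights are nonnegative.

**Proposition 3.1.** *Let $A$ be a real symmetric $m\times m$ matrix and let $u\in\mathbb R^m$ be a unit vector. There are a number $k\ge0$ and a nonnegatively weighted graph $G$ of order $2m$ such that*

$$MC(G)\ge\frac m2\,(k+u^TAu), \tag{5}$$

*and such that $\lambda-k$ is an eigenvalue of $A$ for every Laplacian eigenvalue $\lambda>k$ of $G$.*

Proof. Let $e\in\mathbb R^m$ be the all-ones vector. Choose an orthogonal matrix $H$ (a reflection or the identity) with $He=\sqrt m\,u$. The matrix $B=H^TAH$ has the same eigenvalues as $A$, and $e^TBe=m\,u^TAu$. Put $k=m\max|B_{ij}|$ and

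$$Q=\frac12\begin{pmatrix}B&-B\\-B&B\end{pmatrix}+k\Bigl(I-\frac1{2m}J\Bigr),$$

where $J$ is the all-ones matrix of order $2m$. Then $Q$ is symmetric, its rows sum to zero, and its off-diagonal entries are nonpositive. It is therefore the Laplacian of a nonnegatively weighted graph $G$.

The first $m$ vertices determine a cut of weight $\frac12e^TBe+\frac12km$, which proves (5). The vectors $(v,v)$ and the vectors $(v,-v)$ form complementary invariant subspaces of $Q$. On the first, $Q$ is $k$ times a projection, so it has no eigenvalue above $k$. On the second, it acts as $v\mapsto(B+kI)v$. ∎

To deduce (2) for a unit vector $u$, add a multiple of $I$ to $A$ so that $u^TAu>0$. Then (1) and (5) give $\lambda_\infty\ge k+u^TAu>k$. Hence $\lambda_\infty-k$ is an eigenvalue of $A$ and is at least $u^TAu$, as required.

A complete proof of (1) for weighted graphs thus amounts to a proof of (2). The usual ways of supplying that step are the following.

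*Diagonalization.* One proves that a real eigenvalue exists, builds an orthonormal eigenbasis by induction, and expands the test vector in it. Several proofs of this spectral theorem are collected in [GR].

*Maximization.* The quadratic form attains its maximum on the unit sphere by compactness, and a first-order condition shows that a maximizer is an eigenvector (cf. [W]). This is about as long as our argument, but it relies on compactness in $\mathbb R^n$.

*Suprema.* Geck [Ge] avoids limits and compactness altogether. In exchange he needs diagonalization by congruence, the factorization of a positive definite matrix as $P^TP$, and a norm estimate for $P^{-1}$.

The proof of Lemma 2.1 constructs no eigenvector, factors no matrix, and optimizes over no set of vectors. It solves one linear system and differentiates one rational function of one variable.
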